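# Persistence in black-box linear prediction and the bet on sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=\sum_{j=1}^m\beta_jX_j+\epsilon$, where the $X_j$ are standardized, the noise is normal, and $m$ may far exceed the sample size. We do not assume sparsity. We assume instead that the coefficients are not tailored to the design: they are centered and independent, or they are a fixed vector in random order with random signs. The Bayes rule knows the laws of the design and of the coefficients, and has unlimited computing time. If it is given $n_0$ observations, how many does a convex program need in order to predict as well?

For coefficients of equal variance and a normal design with any correlation matrix, we show that a constant multiple of $n_0$ suffices. The constant depends only on the additive accuracy required and on the variances of the signal and the noise. The program is the square-root sorted Lasso (SLOPE) with fixed weights. Unequal variances can be absorbed into the penalty if they are known, and cost at most a factor of order $\log m$ otherwise. The ordinary Lasso loses at most a factor of order $\log m$, and on some designs it does lose it. For non-normal designs with $Y^2$ uniformly integrable, a one-pass procedure with truncated output has a similar guarantee.

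The results rest on an inequality which places the Bayes rule, on average and under every design, in an $l_1$-type ball with radius of order $\sqrt{n_0}$.

Running head: Persistence and the bet on sparsity. Key words: Bayes risk, correlated design, Lasso, mutual information, SLOPE.

## 1 Introduction

Greenshtein and Ritov (2004) asked how large a set of linear predictors can be if nearly the best of its members is to be found from $n$ observations. For normal data with $m=n^\alpha$ variables, they showed that a search over subsets of size $o(n/\log n)$ succeeds, and that this order cannot be improved. They also showed that the Lasso can replace the search when the coefficients have bounded Euclidean norm. For a "black box" situation, in which no variable is favored in advance, they recommended many variables together with an $l_1$ constraint.

Their lower bound uses one design, that of independent variables. It leaves open whether, for the design at hand, a quite different method could succeed where $l_1$ methods fail. The same gap is present in the "bet on sparsity" of Friedman, Hastie, Rosset, Tibshirani and Zhu (2004), which advises preparing for a sparse problem because dense ones are hopeless anyway. Dense problems need not be hopeless. If the variables are driven by a few factors, good prediction is possible although every coefficient is non-zero. Our aim is to prove a version of this advice that holds for each design separately.

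Throughout, the observations are i.i.d. copies, given $\beta$, of $(Y,X_1,\dots,X_m)$, where

$$Y=\beta\cdot X+\epsilon,\qquad EX_j^2=1,\qquad \epsilon\sim N(0,\sigma^2),\quad \sigma>0,$$

and $\beta$, $X$, $\epsilon$ are independent. The loss of a predictor $f$ on a future observation is

$$L(f)=E[(Y-f(X))^2\mid\beta].$$

We write $L(\theta)$ when $f(X)=\theta\cdot X$. The smallest possible loss is $\sigma^2$. Asymptotic statements refer to a triangular array, in which $m$ and all the distributions may depend on $n$.

**Definition 1** *Fix the law of $X$, the noise level, and a vector $w\in R^m$. The corresponding black-box family consists of the models in which $\beta$ is obtained by permuting the entries of $w$ and changing their signs. A sequence of procedures $\hat f$ is almost persistent if $L(\hat f)-\sigma^2\xrightarrow{p}0$ when the permutation and the signs are uniformly random.*

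**Remark 1** By Markov's inequality, this is persistence in the sense of Greenshtein and Ritov, with respect to all of $R^m$, after a vanishing fraction of the family is discarded. The average of $EY^2$ over the family is $\|w\|_2^2+\sigma^2$. Thus a bound on $\|w\|_2$ is just a bound on the average second moment of the response.

Let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ be the ordered absolute entries of $\theta$, and put

$$\|\theta\|_*=\sum_{j=1}^m|\theta|_{(j)}\sqrt{\log(2m/j)}.$$

Given the responses $\mathbf y\in R^n$ and the design matrix $\mathbf X$, consider

$$\hat\beta\in\arg\min_\theta\ \|\mathbf y-\mathbf X\theta\|_2+2\|\theta\|_*. \tag{1}$$

This is the SLOPE of Bogdan et al. (2015), in the square-root form studied by Stucky and van de Geer (2017) and Derumigny (2018). We call it the sorted Lasso. It has no tuning parameter.

Our main result is the following. Let $X$ be centered normal. Let the coefficients be independent and centered with a common variance, or be drawn from a black-box family. Put $V=E\|\beta\|_2^2$, and let $\tilde\beta$ be the Bayes rule based on $n_0$ observations. Then, for a universal constant $C$ and all $n\ge2$,

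$$E\Big(\sqrt{L(\hat\beta)}-\sqrt{L(\tilde\beta)}\Big)_+\le\sqrt{72\,V\log\Big(1+\frac V{\sigma^2}\Big)\frac{n_0}{n}}+C\sqrt{\frac{(V+\sigma^2)\log n}{n}}. \tag{2}$$

The right side involves neither $m$, nor the correlation matrix, nor the shape of the law of the coefficients.

Comparisons of convex procedures with the Bayes rule were made by Celentano and Montanari (2022) for independent normal variables, and by Tan, Yang and Rush (2026) for rotationally invariant designs. They obtain exact limits when $m$ is proportional to $n$. We give up exact constants, and in return place no restriction on the dimension or on the correlations. Mukherjee and Sen (2022) justify a mean-field approximation of the posterior under a spectral condition on the design. We do not approximate the posterior. Nor do we estimate the prior, which can require nearly $m$ observations (Fan, Shen, Wang and Wu, 2026).

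The optimality results for SLOPE of Su and Candès (2016) and Bellec, Lecué and Tsybakov (2018) concern sparse coefficients, under independence or restricted eigenvalue conditions on the design. For arbitrary designs, the closest work is that of Chandrasekaran, Meka and Stavropoulos (2025). They give an efficient procedure for a random support of size $k$, using about $k^4\log m$ observations. They allow the values of the coefficients to be adapted to the support, which we do not. On the other hand, we need no sparsity, and our sample size is measured against what is possible for the given design.

In Section 2 we prove the basic inequality. In Section 3 we prove (2), characterize the normal black-box families that can be learned from $o(n)$ observations, and show that the ordinary Lasso may fail on them. Section 4 treats designs that are not normal.

Two limitations should be kept in mind. The comparison is additive, as is the notion of persistence, so we claim no optimality for the rate at which the excess loss vanishes. Also, the results hold on average over the coefficients. Remark 4 shows that this cannot be avoided for (1).

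## 2 Motivating the sorted Lasso: where the Bayes rule lies

In this section the law of $X$ is arbitrary. The following condition on the coefficients is assumed throughout the paper.

**A:** The $\beta_j$ are centered and uncorrelated, with variances $v_j$ and $0<V=\sum v_j<\infty$. For all non-negative measurable functions $\phi_j$,

$$E\prod_j\phi_j(\beta_j)\le\prod_j\big(E\phi_j(\beta_j)^2\big)^{1/2}. \tag{3}$$

Independent coefficients satisfy (3) by Jensen's inequality. So does a black-box family. Indeed, Carlen, Lieb and Loss (2006) proved that the permanent of an $m\times m$ matrix is at most $m!\,m^{-m/2}$ times the product of the Euclidean norms of its rows. Apply this to the matrix with entries $(\phi_j(w_i)+\phi_j(-w_i))/2$, and then use Jensen's inequality for the signs. In a black-box family all the $v_j$ are equal.

Let $\mu$ be a probability vector with positive entries. It represents the statistician's guess about the relative sizes of the $v_j$. Define

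$$U_\mu=\Big\{u\in R^m:\sum_j\mu_je^{u_j^2/4}\le2\Big\},\qquad N_\mu(\theta)=\max_{u\in U_\mu}u\cdot\theta.$$

Since $U_\mu$ contains $[-1,1]^m$, we have $\|\theta\|_1\le N_\mu(\theta)$. For uniform $\mu$,

$$\|\theta\|_*\le N_\mu(\theta)\le2\|\theta\|_*. \tag{4}$$

The first inequality holds because $m^{-1}\sum_j(2m/j)^{1/4}\le\int_0^1(2/t)^{1/4}dt<2$. The second holds because every $u\in U_\mu$ satisfies $(j/m)\exp(|u|_{(j)}^2/4)\le2$.

The error of the guess is measured by

$$H=\sum_jp_j\log_+(p_j/\mu_j),\qquad p_j=v_j/V.$$

Thus $H=0$ if $\mu=p$, and $H\le\log m$ if $\mu$ is uniform.

Let $D$ be any data about $\beta$, and let $I=I(\beta;D)$ be the mutual information. Put $\tilde\beta=E(\beta\mid D)$. The future $X$ and $\epsilon$ are independent of $(\beta,D)$. Hence $\tilde\beta\cdot X$ minimizes $EL(f)$ among all predictors based on $D$, linear or not, and we call it the Bayes rule.

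If $D$ consists of $n_0$ observations, then

$$I\le\frac{n_0}2\log\Big(1+\frac V{\sigma^2}\Big). \tag{5}$$

To see this, write $I$ as the conditional entropy of the responses given the design matrix, minus the entropy of the noise. Each response has second moment $V+\sigma^2$, so its entropy is at most that of $N(0,V+\sigma^2)$. Other choices of $D$ are allowed as well. For example, $D$ may be any message of $n_0$ bits from someone who knows $\beta$, and then $I\le n_0\log2$.

**Theorem 1** *Under Condition* **A**, *for every $D$ and every $\mu$,*

$$EN_\mu(\tilde\beta)\le6\sqrt{V(1+H)I}.$$

*In particular, $E\|\tilde\beta\|_1\le6\sqrt{VI}$. If the $v_j$ are equal, then also $E\|\tilde\beta\|_*\le6\sqrt{VI}$.*

The coefficients have only two moments, so their moment-generating functions cannot be used. The following lemma provides a substitute.

**Lemma 1** *For all real $x,u$ and all $c>0$,*

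$$e^{xu-cx^2}\le1+xu+\frac c2\,x^2e^{u^2/(4c)}.$$

**Proof.** Put $z=(u-2cx)^2/(4c)$. The second derivative of the left side with respect to $x$ is $4c(z-\frac12)e^{-z}e^{u^2/(4c)}$. Since $4(z-\frac12)e^{-z}\le4e^{-3/2}<1$, the claim follows from Taylor's formula at $x=0$. □

**Proof of Theorem 1.** We may assume $I<\infty$, and omit from all sums the indices with $v_j=0$. Put $c_j=1+\log_+(p_j/\mu_j)$, so that $\sum p_jc_j=1+H$ and $(p_j/\mu_j)^{1/c_j}\le e$.

Fix $u\in U_\mu$. The inequality $cx^{1/c}\le c-1+x$ holds for $c\ge1$ and $x\ge0$. Apply it with $c=c_j$ and $x=(\mu_j/p_j)e^{u_j^2/4}$ to get

$$\sum_jp_jc_je^{u_j^2/(4c_j)}\le e\sum_j\big[p_j(c_j-1)+\mu_je^{u_j^2/4}\big]\le e(H+2). \tag{6}$$

For $\lambda>0$ define

$$T(\beta,u)=\frac12\sum_j\big(\lambda\beta_ju_j-c_j\lambda^2\beta_j^2\big).$$

Use (3), then Lemma 1 together with $E\beta_j=0$, and then (6). For each fixed $u\in U_\mu$ this gives

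$$Ee^{T(\beta,u)}\le\prod_j\Big(1+\frac{\lambda^2}2v_jc_je^{u_j^2/(4c_j)}\Big)^{1/2}\le\exp\Big(\frac e4\lambda^2V(H+2)\Big). \tag{7}$$

Now choose measurably $u(D)\in U_\mu$ with $u(D)\cdot\tilde\beta=N_\mu(\tilde\beta)$. Since $u(D)$ is a bounded function of $D$, we have $E[u(D)\cdot\beta]=EN_\mu(\tilde\beta)$.

Recall the entropy inequality $E_PT\le K(P,Q)+\log E_Qe^T$, where $K$ is the Kullback–Leibler distance. Take $P$ to be the joint law of $(\beta,D)$ and $Q$ the product of its marginals, so that $K(P,Q)=I$. Under $Q$, inequality (7) applies conditionally on $D$. Therefore

$$\frac\lambda2EN_\mu(\tilde\beta)-\frac{\lambda^2}2V(1+H)\le I+\frac e4\lambda^2V(H+2).$$

It follows that

$$EN_\mu(\tilde\beta)\le\frac{2I}\lambda+(1+e)\lambda V(1+H).$$

Minimize over $\lambda$ and note that $2\sqrt{2(1+e)}<6$.

For the $l_1$ statement, discard the variables with $v_j=0$ and take $\mu=p$. For the last statement, take $\mu$ uniform and use (4). □

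**Remark 2** For independent signs with fixed magnitudes, the $l_1$ statement follows from the level-one inequality; see the entropy proof of Impagliazzo, Moore and Russell (2014). Bounding a data-dependent choice by mutual information is the method of Russo and Zou (2016) and Xu and Raginsky (2017). The point of Theorem 1 is that one norm serves all laws with given variances, and that its dual ball $U_\mu$ is large enough to contain a typical normal vector, whatever the correlations. The second property is what will remove the factor $\log m$.

A first consequence is that a sparse predictor can do whatever the Bayes rule does.

**Corollary 1** *Under Condition* **A**, *for every design and every $k\ge1$,*

$$E\Big(\min_{\|\theta\|_0\le k}\sqrt{L(\theta)}-\sqrt{L(\tilde\beta)}\Big)_+\le6\sqrt{VI/k}.$$

**Proof.** We use Maurey's sampling argument, as in Lemma 4 of Greenshtein and Ritov (2004). Suppose $\tilde\beta\ne0$. Draw $k$ independent indices $j$ with probabilities $|\tilde\beta_j|/\|\tilde\beta\|_1$, and average the predictors $\|\tilde\beta\|_1\operatorname{sign}(\tilde\beta_j)X_j$. The average is unbiased for $\tilde\beta\cdot X$, and its variance, integrated over $X$, is at most $\|\tilde\beta\|_1^2/k$. Some outcome therefore has loss at most $L(\tilde\beta)+\|\tilde\beta\|_1^2/k$. Take square roots and apply Theorem 1. □

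**Summary.** Suppose Condition **A** holds, and $V$ and $V/\sigma^2$ are bounded. If $k/n_0\to\infty$, then the loss of the Bayes rule based on $n_0$ observations is attained, up to $o_p(1)$, by a predictor with $k$ variables. The true coefficients may be dense, but the part of the signal that can be learned is nearly sparse.

## 3 Persistence of the sorted Lasso. The normal case

In this section we add the following assumption.

**B:** $X$ is centered multivariate normal. Its correlation matrix $\Sigma$ is arbitrary and may be singular.

We consider procedures of the form

$$\hat\beta\in\arg\min_\theta\ \|\mathbf y-\mathbf X\theta\|_2+\operatorname{pen}(\theta). \tag{8}$$

**Theorem 2** *Suppose Conditions* **A** *and* **B** *hold, and $n\ge2$. For the Bayes rule $\tilde\beta$ based on any data $D$,*

$$E\Big(\sqrt{L(\hat\beta)}-\sqrt{L(\tilde\beta)}\Big)_+\le6\sqrt{\frac{\Gamma VI}n}+C\sqrt{\frac{(V+\sigma^2)\log n}n}.$$

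*Here $C$ is universal, and*

1. *$\Gamma=1+H$ if $\operatorname{pen}=N_\mu$;*
2. *$\Gamma=4(1+H)$, with $H$ computed for uniform $\mu$, if $\operatorname{pen}=2\|\cdot\|_*$;*
3. *$\Gamma=2\log(4m)$ if $\operatorname{pen}=\sqrt{2\log(4m)}\,\|\cdot\|_1$.*

Inequality (2) is the second case with $H=0$, combined with (5).

Call a norm $\operatorname{pen}$ *admissible* if $\operatorname{pen}\ge\|\cdot\|_1$ and

$$P\big(X\cdot\theta\le\operatorname{pen}(\theta)\text{ for all }\theta\big)\ge\tfrac12.$$

All three norms in the theorem are admissible. To check this, put

$$S=\sum_j\mu_je^{X_j^2/4}. \tag{9}$$

Then $S\ge1$ and $ES=\sqrt2$, regardless of the correlations. Hence $P(X\notin U_\mu)=P(S-1>1)\le\sqrt2-1<\frac12$. This settles the first norm, and the second dominates the first by (4). The third is admissible by Bonferroni's inequality.

The next lemma is a variant of the optimistic-rate bound of Zhou, Koehler, Sutherland and Srebro (2021), and we prove it by their method.

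**Lemma 2** *Suppose Condition* **B** *holds, $\operatorname{pen}$ is admissible, and $n\ge2$. Fix $\beta$, and put*

$$s^2=L(0),\qquad Q=\min_\theta\Big\{\sqrt{L(\theta)}+\operatorname{pen}(\theta)/\sqrt n\Big\}.$$

*Then the procedure (8) satisfies $E\big[(\sqrt{L(\hat\beta)}-Q)_+\mid\beta\big]\le Cs\sqrt{\log n/n}$.*

**Proof.** We use Gordon's (1985) inequality in the following form; see Thrampoulidis, Oymak and Hassibi (2015). Let $G\in R^{n\times d}$, $g\in R^n$ and $h\in R^d$ have independent standard normal entries. For a compact set $\mathcal V\subset R^d$, a continuous function $\psi$ and a real $c$,

$$P\Big(\min_{v\in\mathcal V}\{\|Gv\|_2+\psi(v)\}<c\Big)\le2P\Big(\min_{v\in\mathcal V}\{\|g\|_2\|v\|_2+h\cdot v+\psi(v)\}\le c\Big). \tag{10}$$

Represent $(Y,X)$ as $(a\cdot h,A'h)$, with $h$ standard normal and $\|a\|_2=s$. For $v_\theta=a-A\theta$ we have $L(\theta)=\|v_\theta\|_2^2$ and $\mathbf y-\mathbf X\theta=Gv_\theta$.

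Let $\mathcal C$ be the closed set of those $h$ for which $h\cdot A\theta\le\operatorname{pen}(\theta)$ for all $\theta$. Its probability is at least $\frac12$. Let $t\ge1$. By Gaussian concentration and isoperimetry, each of the events

$$\|g\|_2\ge\sqrt{n-1}-t,\qquad\operatorname{dist}(h,\mathcal C)\le t,\qquad h\cdot a>-ts$$

fails with probability at most $e^{-t^2/2}$. When all three hold, write $h=h_0+h_1$ with $h_0\in\mathcal C$ and $\|h_1\|_2\le t$. Then for every $\theta$,

$$h\cdot v_\theta=h_0\cdot a-h_0\cdot A\theta+h_1\cdot v_\theta>-2ts-\operatorname{pen}(\theta)-t\|v_\theta\|_2.$$

Apply (10) with $c=-2ts$ and

$$\psi(v)=\min\{\operatorname{pen}(\theta):v_\theta=v\}-(\sqrt n-3t)\|v\|_2,$$

on an increasing sequence of compact sets that exhausts the affine space $\{v_\theta\}$. Since $\sqrt{n-1}-2t\ge\sqrt n-3t$, we find that with probability at least $1-6e^{-t^2/2}$,

$$(\sqrt n-3t)\sqrt{L(\theta)}\le\|\mathbf y-\mathbf X\theta\|_2+\operatorname{pen}(\theta)+2ts\quad\text{for all }\theta. \tag{11}$$

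Let $\theta^\circ$ attain $Q$, and note that $Q\le s$. With probability at least $1-e^{-t^2/2}$, we have $\|\mathbf y-\mathbf X\theta^\circ\|_2\le(\sqrt n+t)\sqrt{L(\theta^\circ)}$. Combining this with (11) and the definition of $\hat\beta$ gives

$$(\sqrt n-3t)\sqrt{L(\hat\beta)}\le\sqrt n\,Q+3ts.$$

Take $t=2\sqrt{\log n}$. If $\sqrt n\ge6t$, it follows that $\sqrt{L(\hat\beta)}\le Q+12ts/\sqrt n$, except on an event of probability at most $7/n^2$.

On the whole sample space, comparison with $\theta=0$ gives $\|\hat\beta\|_1\le\operatorname{pen}(\hat\beta)\le\|\mathbf y\|_2$. Hence $\sqrt{L(\hat\beta)}\le s+\|\mathbf y\|_2$, a variable whose second moment is at most $(1+\sqrt n)^2s^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(s/\sqrt n)$. The same crude bound covers the finitely many $n$ with $\sqrt n<6t$. □

**Proof of Theorem 2.** For every value of $(\beta,D)$ we have $Q\le\sqrt{L(\tilde\beta)}+\operatorname{pen}(\tilde\beta)/\sqrt n$. By Theorem 1 and (4), $E\operatorname{pen}(\tilde\beta)\le6\sqrt{\Gamma VI}$ in each of the three cases. Now average Lemma 2 over $\beta$, using $Es\le\sqrt{V+\sigma^2}$. □

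**Remark 3** Theorem 2 bounds the value of screening in advance. Suppose that $m_0$ coefficients have a common positive variance and the others are zero. The Bayes rule knows which are which, and the sorted Lasso does not. Here $H=\log(m/m_0)$. So at a fixed accuracy, and for fixed $V$ and $\sigma$, even perfect screening saves at most a factor of order $1+\log(m/m_0)$ in the sample size. This holds when $m_0$ is much larger than $n$, and however the added variables are correlated with the relevant ones.

We can now describe the black-box families that can be learned. No restriction on $m=m(n)$ is needed.

**Theorem 3** *Consider a sequence of black-box families satisfying Condition* **B**, *with $\|w\|_2$, $\sigma$ and $1/\sigma$ bounded. The following are equivalent.*

*(a) Some procedure that uses $o(n)$ observations is almost persistent. It may depend on $\Sigma$, $w$ and $\sigma$, and its predictor need not be linear.*

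*(b) There are non-random sets $B^n\subset R^m$ with $\log|B^n|=o(n)$, such that $\min_{\theta\in B^n}L(\theta)-\sigma^2\xrightarrow{p}0$.*

*(c) For some $b(n)=o(\sqrt n)$, $\min_{\|\theta\|_*\le b(n)}L(\theta)-\sigma^2\xrightarrow{p}0$.*

*(d) For some $n_1=o(n)$, the sorted Lasso (1) is almost persistent whenever it is given at least $n_1$ observations.*

**Proof.** Write $\|\theta\|_\Sigma^2=\theta'\Sigma\theta$, so that $L(\theta)-\sigma^2=\|\theta-\beta\|_\Sigma^2$.

Suppose (a) or (b) holds. Then there are data $D$ with $I=o(n)$ and a predictor $f_D$ such that $f_D-\beta\cdot X$ has $L_2$ norm $o_p(1)$. In case (a) this follows from (5). In case (b), let $D$ be the best member of $B^n$, so that $I\le\log|B^n|$.

Let $\beta^\dagger$ be a conditionally independent copy of $\beta$ given $D$. By the triangle inequality through $f_D$, we have $\|\beta-\beta^\dagger\|_\Sigma\xrightarrow{p}0$. Averaging over the signs gives $E\|\beta\|_\Sigma^4\le3\|w\|_2^4$, so the convergence holds in mean square too. Thus

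$$E\|\tilde\beta-\beta\|_\Sigma^2=\tfrac12E\|\beta-\beta^\dagger\|_\Sigma^2\to0.$$

By Theorem 1, $E\|\tilde\beta\|_*=o(\sqrt n)$. Markov's inequality now yields (c).

Suppose (c) holds. Choose $n_1\to\infty$ with $n_1=o(n)$ and $b(n)^2=o(n_1)$. For any sample size of at least $n_1$, the quantity $Q$ of Lemma 2 is $\sigma+o_p(1)$. This gives (d), and (d) implies (a).

It remains to derive (b) from (c). Let $S$ be as in (9), with uniform $\mu$. By Jensen's inequality, $\sum\mu_j\exp(X_j^2/(4S))\le S^{1/S}<2$, so $X/\sqrt S\in U_\mu$. By (4),

$$E\sup_{\|\theta\|_*\le b(n)}X\cdot\theta\le2b(n)E\sqrt S\le3b(n).$$

Sudakov's inequality (Ledoux and Talagrand, 1991, Section 3.3) states that a set $B$ has an $\eta$-net for $\|\cdot\|_\Sigma$ whose log-cardinality is at most $C\eta^{-2}(E\sup_BX\cdot\theta)^2$. Apply it to the ball in (c), and let $\eta\to0$ so slowly that $b(n)^2/\eta^2=o(n)$. The resulting nets satisfy (b). □

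When $m=n^\alpha$ with $\alpha>1$, the usual rates do not distinguish the Lasso from SLOPE, since $\log(m/k)$ has the order of $\log m$ for all $k\le n$. The next theorem shows that the sorting matters in this range too, and that the order of $\Gamma$ in the third case of Theorem 2 cannot be reduced by tuning. By the *Lasso path* we mean all minimizers of $\|\mathbf y-\mathbf X\theta\|_2^2+\lambda\|\theta\|_1$, $\lambda>0$, together with the interpolating vectors of minimal $l_1$ norm.

**Theorem 4** *Let $m=\lfloor n^\alpha\rfloor$ with $\alpha>1$, and let $n_0\le n$ satisfy $n_0\log n/n\to\infty$. There are black-box families satisfying Condition* **B**, *with $\|w\|_2=\sigma=1$, for which the sorted Lasso is almost persistent with $n_0$ observations, while with $n$ observations*

$$\inf\{L(\theta):\theta\text{ is on the Lasso path}\}=L(0)+o_p(1)=2+o_p(1).$$

**Proof.** Put $\omega=n_0\log n/n$, $q=\lfloor n_0/\sqrt\omega\rfloor$ and $\delta=\omega^{-1/8}$. Then

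$$q\to\infty,\qquad q=o(n_0),\qquad\delta\to0,\qquad\frac n{\delta^2\log n}=o(q).$$

Split the variables into $q$ groups whose sizes differ by at most one. For $j$ in group $c$, let

$$X_j=\sqrt{1-\delta^2}\,Z_c+\delta e_j,$$

where the $Z_c$ and $e_j$ are independent standard normal. Take $w_j=m^{-1/2}$ for all $j$.

Let $\bar\beta$ be obtained by averaging $\beta$ within each group. Then $L(\bar\beta)-1=\delta^2\|\beta-\bar\beta\|_2^2\le\delta^2$. Also $E\|\bar\beta\|_2^2=q/m$, and $\|\theta\|_*\le\sqrt{2m}\,\|\theta\|_2$ for every $\theta$. Hence $\|\bar\beta\|_*=O_p(\sqrt q)=o_p(\sqrt{n_0})$, and the first assertion follows from Lemma 2.

For the second assertion, form $r\ge m/3$ disjoint pairs of variables, each pair within one group. The $r$ differences, divided by $\delta\sqrt2$, are independent standard normal. We use the quotient property of an $n\times r$ standard normal matrix $G$ with $r\ge2n$ (Foucart and Rauhut, 2013, Chapter 11). It states that, with probability tending to one, every $\mathbf y\in R^n$ equals $Gu$ for some $u$ with

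$$\|u\|_1\le C\|\mathbf y\|_2/\sqrt{\log(er/n)}.$$

So there is an interpolating vector whose $l_1$ norm is $O_p(\delta^{-1}\sqrt{n/\log n})=o_p(\sqrt q)$. No point on the Lasso path has a larger $l_1$ norm.

Let $\gamma_c$ and $\tau_c$ be the sums of the entries of $\beta$ and of $\theta$ in group $c$. Then

$$L(\theta)\ge1+(1-\delta^2)\|\gamma-\tau\|_2^2.$$

The $\gamma_c$ are independent, with $\sum E\gamma_c^2=1$ and $\sum E\gamma_c^4=O(1/q)$. In particular $\|\gamma\|_2\xrightarrow{p}1$, and $L(0)=2+o_p(1)$.

Fix $\eta>0$ and let $J=\{c:|\tau_c|>\eta/\sqrt q\}$. Uniformly on the path, $|J|=o_p(q)$, and therefore

$$\sum_{c\in J}\gamma_c^2\le\Big(|J|\sum_c\gamma_c^4\Big)^{1/2}=o_p(1).$$

Restricting to the coordinates outside $J$ gives $\|\gamma-\tau\|_2\ge1-\eta-o_p(1)$, again uniformly. Since $\eta$ is arbitrary and $0$ lies on the path, the proof is complete. □

**Remark 4** The word "almost" cannot be dropped from Theorem 3. Let $m$ be even with $m/n\to\infty$, let $s_j$ be signs with sum zero, and let $X_j=\sqrt{1-1/m}\,Z_0+s_jZ_1/\sqrt m$, with $Z_0,Z_1$ independent standard normal. Least squares on two variables with opposite $s_j$ is persistent for every $\beta$. For the particular choice $\beta_j=s_j/\sqrt m$, the signal is $Z_1$. The sorted Lasso has $\|\hat\beta\|_1=O_p(\sqrt n)$, so its coefficient on $Z_1$ tends to zero.

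## 4 Complexity, and designs that are not normal

We now drop Condition **B**, and assume nothing about the joint law of the $X_j$ beyond $EX_j^2=1$. To protect against heavy tails, we truncate the variables at several levels, and we also truncate the prediction. The resulting predictor is no longer linear.

The update below is the product rule of Cesa-Bianchi, Mansour and Stoltz (2007). It is run at several learning rates, as in parameter-free online learning; see McMahan and Orabona (2014) and Koolen and van Erven (2015).

Write $[x]_c=\max\{-c,\min\{x,c\}\}$. Let $\ell(z,y)\ge0$ be convex, differentiable and 1-Lipschitz in $z$, with $E\ell(0,Y)<\infty$. Put $R(f)=E\ell(f(X),Y)$.

Fix $\rho>0$, and let $\Lambda=\lceil\log(e+1/\min_j\mu_j)\rceil$. For $a=(j,l,s)$ with $1\le j\le m$, $1\le l\le\Lambda$ and $s=\pm1$, define

$$\xi_a(X)=s\big[\sqrt{l/n}\,X_j\big]_{1/2},\qquad W_a^0=\rho n\mu_je^{-l}.$$

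For the observations $i=1,\dots,n$ in turn, set

$$f_i=\sum_aW_a^{i-1}\xi_a,\qquad g_i=-\ell'(f_i(X^i),Y^i),\qquad W_a^i=W_a^{i-1}\big(1+g_i\xi_a(X^i)\big). \tag{12}$$

Finally, let $\bar f=n^{-1}\sum_if_i$.

For uniform $\mu$, this takes one pass over the data and $O(nm\log m)$ arithmetic operations. The same is true for any $\mu$ after it is averaged with the uniform vector, which increases $H$ by at most $\log2$.

**Lemma 3** *Let the observations be i.i.d. from any distribution with $EX_j^2\le1$. If $N_\mu(\theta)\le\rho\sqrt n$, then $ER(\bar f)\le R(\theta\cdot X)+5\rho$.*

**Proof.** Put $t_j=|\theta_j|/(\rho\sqrt n\,\mu_j)$ and $l_j=\lceil\log(e+t_j)\rceil$. Since $\|\theta\|_1\le N_\mu(\theta)$, we have $\sum\mu_jt_j\le1$. Hence $l_j\le\Lambda$, and by Jensen's inequality $\sum\mu_je^{l_j/4}\le(e(e+1))^{1/4}<2$. Thus the vector with entries $\operatorname{sign}(\theta_j)\sqrt{l_j}$ belongs to $U_\mu$, and

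$$\sum_j|\theta_j|\sqrt{l_j}\le\rho\sqrt n. \tag{13}$$

For $\theta_j\ne0$, put $a_j=(j,l_j,\operatorname{sign}\theta_j)$ and $d_j=|\theta_j|\sqrt{n/l_j}$. Let $f^*=\sum d_j\xi_{a_j}$. This is $\theta\cdot X$ with each $X_j$ truncated at $\frac12\sqrt{n/l_j}$. Since $(|x|-c)_+\le x^2/(4c)$, inequality (13) gives

$$R(f^*)\le R(\theta\cdot X)+\frac12\sum_j|\theta_j|\sqrt{l_j/n}\le R(\theta\cdot X)+\frac\rho2. \tag{14}$$

The weights remain positive, and by (12),

$$\sum_ig_if_i(X^i)=\sum_aW_a^n-\sum_aW_a^0. \tag{15}$$

Next use $x\le\log(1+x)+x^2$ for $|x|\le\frac12$, together with $d\log(W/d)\le W$ and $d_j/W_{a_j}^0=t_je^{l_j}/\sqrt{l_j}\le e^{2l_j}$. We obtain

$$\begin{aligned}
d_j\sum_ig_i\xi_{a_j}(X^i)&\le d_j\log\frac{W_{a_j}^n}{W_{a_j}^0}+d_j\sum_i\xi_{a_j}(X^i)^2\\
&\le W_{a_j}^n+2d_jl_j+d_j\sum_i\xi_{a_j}(X^i)^2.
\end{aligned}$$

The last sum has expectation at most $l_j$. Add these inequalities over $j$, subtract (15), and use (13):

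$$E\sum_ig_i\big(f^*(X^i)-f_i(X^i)\big)\le\sum_aW_a^0+3\sum_jd_jl_j\le\Big(\frac2{e-1}+3\Big)\rho n.$$

By convexity of $\ell$, and because $f_i$ is independent of the $i$-th observation, the left side is at least $n(ER(\bar f)-R(f^*))$. Together with (14), this proves the lemma. □

For the squared error, fix $M>0$ and use the loss $\ell$ defined by

$$4M\ell(z,y)=([z]_M-[y]_M)^2+2(z-[z]_M)([z]_M-[y]_M).$$

Its derivative in $z$ is $([z]_M-[y]_M)/(2M)$, so it is convex and 1-Lipschitz. The second term on the right is non-negative, and so

$$([z]_M-[y]_M)^2\le4M\ell(z,y)\le(z-[y]_M)^2. \tag{16}$$

Our predictor is $\hat f=[\bar f]_M$.

**Theorem 5** *Suppose Condition* **A** *holds. Let $\tilde\beta$ be the Bayes rule based on any data $D$, and let $\kappa>0$ be an upper bound for $V(1+H)I/n$. With $\rho=M^{1/2}\kappa^{1/4}$,*

$$\sqrt{EL(\hat f)}\le\sqrt{EL(\tilde\beta)}+2\sqrt{E(|Y|-M)_+^2}+6M^{3/4}\kappa^{1/8}.$$

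*In particular, suppose that $\kappa\to0$ and that $Y^2$ is uniformly integrable along the array, under the joint law of $(\beta,X,\epsilon)$. Then the choice $M=\kappa^{-1/12}$ gives $EL(\hat f)\le EL(\tilde\beta)+o(1)$.*

**Proof.** Apply Lemma 3 conditionally on $\beta$, with the $\theta$ that minimizes $R$ subject to $N_\mu(\theta)\le\rho\sqrt n$. If $\tilde\beta$ satisfies this constraint, the minimum is at most $R(\tilde\beta\cdot X)$. In any case it is at most $R(0)\le M/4$. By (16),

$$E(\hat f(X)-[Y]_M)^2\le E(\tilde\beta\cdot X-[Y]_M)^2+20M\rho+M^2P\big(N_\mu(\tilde\beta)>\rho\sqrt n\big).$$

By Theorem 1, the probability is at most $6\sqrt\kappa/\rho$. So the last two terms sum to at most $26M^{3/2}\kappa^{1/4}$. Take square roots, and use the triangle inequality to replace $[Y]_M$ by $Y$ on both sides. The final assertion follows because $EL(\tilde\beta)\le EY^2$ is bounded. □

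By (5), one may take $\kappa\to0$ whenever $D$ consists of $n_0=o(n)$ observations and $V$, $V/\sigma^2$ and $H$ are bounded. For black-box families with $V$ and $\sigma$ bounded, uniform integrability holds as soon as the fourth moments of the $X_j$ are bounded, since $E(\beta\cdot X)^4\le3V^2\max_jEX_j^4$.

## 5 Concluding Remarks

The recommendation to use many variables under an $l_1$ constraint was originally made on the premise that the best predictor is sparse. For normal black-box problems with signal and noise of order one, that premise can be dropped, provided the $l_1$ norm is sorted. At a fixed accuracy, knowledge of the design, knowledge of the law of the coefficients and unlimited computation are together worth at most a constant factor in the sample size.

The factor $\log(1+V/\sigma^2)$ in (2) is a familiar one. For independent normal variables, very sparse binary coefficients and a large signal-to-noise ratio, it is the order of the ratio between the sample size of the Lasso and the information-theoretic threshold (Reeves, Xu and Zadik, 2021). Gamarnik and Zadik (2022) give evidence of a computational barrier in that model. With $V=1$ and the accuracy fixed, the first case of Theorem 2 shows that no normal design and no law satisfying Condition **A** produces a gap of larger order. Coefficients that are adapted to the design behave differently: there the evidence points to a polynomial gap (Kelner, Koehler, Meka and Rohatgi, 2024; Buhai, Ding and Tiegel, 2024).

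We leave two questions open.

1. Under Conditions **A** and **B**, can an efficient procedure attain the Bayes risk up to an additive term of order $\sigma^2I/n$, with no factor that depends on $m$?
2. Is there an analogue of Theorem 3 when only the support is random, and the values of the coefficients are chosen afterwards by an adversary? A procedure other than (1) would be needed.
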